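# Conic separation of finite sets: a short proof by reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two finite sets in $\mathbb{R}^n$ that can be separated by a revolution cone with apex at the origin and half-aperture angle less than $\pi/2$. Astorino, Gaudioso, and Seeger proved that the narrowest such cone is unique, solves a convex program, and is determined by the least norm element $u$ of a certain convex polyhedron. Their proof combines a convexification argument with Fenchel-Rockafellar duality. This note obtains all three assertions at once by writing the projection inequality for $u$ at one test point per nonzero data point. For a point to be enclosed, the test point is its normalization. For a point to be excluded, it is the reflection of its normalization through $u$. No duality theorem, multiplier rule, or theorem of the alternative is invoked. The same inequality also gives the authors' existence criteria and their description of the most robust separator, under the original hypotheses.

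*Mathematics Subject Classification:* 90C25, 90C46.

*Key words:* Conical separation, revolution cone, least norm problem, projection inequality.

## 1 Introduction

A basic task in classification is to place a simple hypersurface between two finite sets

$$\mathcal{A}=\{a_1,\dots,a_p\},\qquad \mathcal{B}=\{b_1,\dots,b_q\}$$

of $\mathbb{R}^n$. Hyperplanes are the first candidates, and nonlinear alternatives go back at least to Mangasarian [10]. Astorino, Gaudioso, and Seeger [1, 2] proposed revolution cones. In the homogeneous case [1], the only one considered here, the cone is

$$\Gamma_0(y,s)=\{x\in\mathbb{R}^n : y^Tx=s\|x\|\}.$$

It depends on two parameters:

- the *axis* $y$, a point of the unit sphere $\mathbb{S}_n$;
- the *aperture coefficient* $s\in[0,1]$, which is the cosine of the half-aperture angle.

The central result of [1], stated there as Theorems 3.1 and 3.2, concerns the narrowest cone that encloses $\mathcal{A}$ and excludes $\mathcal{B}$. Provided that some separating cone has $s>0$, the narrowest one is unique, solves a convex program, and has parameters $y=u/\|u\|$ and $s=\|u\|$. Here $u$ is the least norm element of an explicit polyhedron $C$. The purpose of this note is to give a simpler proof of that result.

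Several earlier works are close to ours. When there is nothing to exclude, one is looking for the circumscribed revolution cone of a convex cone; see Henrion and Seeger [6]. In that one-set case the least norm description is well known. Mathew and Chandrashekaran [11, Theorem 8] approach it through Lagrange multipliers. Liu and Yang [9, Proposition 2.4(ii)] use the projection inequality, and our proof extends this classical argument to two sets. Combinations of the data with positive weights on one class, negative weights on the other, and total weight one appear in the Lagrangian dual of the spherical model of Tax and Duin [13]. Recovering a solution of a linear inequality system from a dual least squares problem is the idea of the least distance method of Lawson and Hanson [8, Chapter 23]. Finally, existence criteria for separating cones in normed spaces are developed in [4, 5, 7].

What we add is one observation: *$C$ contains the reflection of each normalized point of $\mathcal{B}$ through any point of $C$*. Reflection reverses the projection inequality, so the same inequality that puts $\mathcal{A}$ inside the cone puts $\mathcal{B}$ outside. We have not met this device in the literature on conic separation.

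The main proof is in Section 3. It relies on two textbook facts, Lemmas 2.1 and 3.1, both proved in full. Sections 2 and 4 derive the three remaining theorems of [1] from Lemma 2.1. The arguments in those two sections are standard, and no novelty is claimed for them.

## 2 Homogeneous separators and their existence

As in [1], the sets $\mathcal{A}$ and $\mathcal{B}$ are disjoint, each has at least two elements, and $n\ge2$. Let $G(\mathcal{A},\mathcal{B})$ be the set of pairs $(y,s)\in\mathbb{S}_n\times[0,1]$ such that

$$a_i^Ty\ge s\|a_i\|\quad\text{for all } i,\qquad b_j^Ty\le s\|b_j\|\quad\text{for all } j. \tag{1}$$

For such a pair, $\Gamma_0(y,s)$ is a *homogeneous separator*. It is *strict* if all the inequalities in (1) are strict. If the data points are nonzero, we write $\hat a_i=a_i/\|a_i\|$ and $\hat b_j=b_j/\|b_j\|$, and (1) becomes

$$\hat b_j^Ty\ \le\ s\ \le\ \hat a_i^Ty\qquad\text{for all } i,j. \tag{2}$$

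Our basic tool is the projection inequality.

**Lemma 2.1.** *A nonempty closed convex set $K\subseteq\mathbb{R}^n$ has a unique element $u$ of least norm, and*

$$u^Tx\ge\|u\|^2\qquad\text{for all } x\in K. \tag{3}$$

*Proof.* A minimizer $u$ exists because $K$ meets a large closed ball in a nonempty compact set. For $x\in K$ and $0<t\le1$,

$$0\le\|u+t(x-u)\|^2-\|u\|^2=2t\,u^T(x-u)+t^2\|x-u\|^2.$$

Dividing by $t$ and letting $t\to0$ gives (3). In turn, (3) gives $\|x\|^2\ge\|u\|^2+\|x-u\|^2$, whence uniqueness. □

The rest of this section is not needed in Section 3. For nonzero data points, put

$$\Xi_{\mathcal{A}}=\operatorname{co}\{\hat a_1,\dots,\hat a_p\},\qquad \Xi_{\mathcal{B}}^+=\operatorname{co}\{0,\hat b_1,\dots,\hat b_q\},\qquad W=\Xi_{\mathcal{A}}-\Xi_{\mathcal{B}}^+,$$

and

$$\Psi(y)=\min_i\hat a_i^Ty,\qquad \Phi^+(y)=\max\{0,\max_j\hat b_j^Ty\},\qquad \omega(y)=\Psi(y)-\Phi^+(y)=\min_{x\in W}x^Ty.$$

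For a unit vector $y$ one has $\Psi(y)\le1$, so (2) shows that

$$(y,s)\in G(\mathcal{A},\mathcal{B})\iff \Phi^+(y)\le s\le\Psi(y). \tag{4}$$

**Theorem 2.2** ([1, Theorem 2.3]). *Assume that all data points are nonzero.*

*(a) There is a strict homogeneous separator if and only if $\Xi_{\mathcal{A}}\cap\Xi_{\mathcal{B}}^+=\emptyset$, that is, $0\notin W$.*

*(b) There is a homogeneous separator if and only if $0\notin\operatorname{int}W$.*

*Proof.* (a) A strict separator satisfies $\Phi^+(y)\le s<\Psi(y)$. Thus $\omega(y)>0$, which excludes $0\in W$. Conversely, if $0\notin W$, let $y$ be the normalized least norm element of $W$. By (3), $\omega(y)>0$, and the midpoint $s$ of the interval in (4) gives a strict separator.

(b) By (4), a separator exists exactly when $\omega(y)\ge0$ for some unit vector $y$. If $0\in\operatorname{int}W$, then $\omega<0$ on $\mathbb{S}_n$. Otherwise, take points $z_k\notin W$ tending to $0$. Lemma 2.1, applied to $W-z_k$, provides unit vectors $y_k$ with $y_k^T(x-z_k)>0$ for all $x\in W$. Any cluster point $y$ of $(y_k)$ is a unit vector with $\omega(y)\ge0$. □

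## 3 Finding the smallest angle homogeneous separator

A *smallest angle homogeneous separator* is a cone $\Gamma_0(y,s)$ whose parameters solve

$$\text{maximize } s\quad\text{subject to } (y,s)\in G(\mathcal{A},\mathcal{B}). \tag{5}$$

Two convex problems are associated with (5) in [1]. The first is the relaxation

$$\text{maximize } s\quad\text{subject to } (y,s)\in\mathbb{R}^n\times\mathbb{R},\ \ \|y\|\le1,\ \text{ and (1)}. \tag{6}$$

The second is the minimization of the norm over

$$C=\{x\in\mathbb{R}^n:(x,-1)\in Q\},$$

where $Q$ is the convex cone generated by the vectors $(a_i,-\|a_i\|)$ and $(-b_j,\|b_j\|)$.

A zero data point affects neither (1) nor $Q$, so we discard it; both sets remain nonempty. After rescaling the generators of $Q$, the definition of $C$ reads

$$C=\Big\{\sum_i\alpha_i\hat a_i-\sum_j\beta_j\hat b_j\ :\ \alpha_i\ge0,\ \ \beta_j\ge0,\ \ \sum_i\alpha_i-\sum_j\beta_j=1\Big\}. \tag{7}$$

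This set is convex and contains every $\hat a_i$. Its closedness is part of the description of $C$ as a polyhedron in [1]. We recall the usual Carathéodory argument so that nothing is left to citation.

**Lemma 3.1.** *The set $C$ is closed.*

*Proof.* It suffices to show that $Q$ is closed. Write a point of $Q$ as a positive combination $\sum\lambda_kg_k$ of as few generators as possible. These generators are linearly independent. Indeed, given a relation $\sum\mu_kg_k=0$ with some $\mu_k>0$, one could remove a generator by replacing $\lambda$ with $\lambda-t\mu$, where $t=\min\{\lambda_k/\mu_k:\mu_k>0\}$. Hence $Q$ is a finite union of images of closed orthants under injective linear maps, and each such image is closed. □

The next statement contains Theorems 3.1 and 3.2 of [1]. It also shows that their hypothesis can be read off from $C$.

**Theorem 3.2.** *Let $u$ be the least norm element of $C$. A homogeneous separator with positive aperture coefficient exists if and only if $u\ne0$. In that case*

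$$(y_*,s_*)=\big(u/\|u\|,\ \|u\|\big)$$

*is the unique solution to (5) and the unique solution to (6). In particular, there is exactly one smallest angle homogeneous separator, namely $\Gamma_0(y_*,s_*)$.*

*Proof.* Write $u=\sum_i\alpha_i\hat a_i-\sum_j\beta_j\hat b_j$ as in (7). Every pair $(y,s)$ feasible for (6), and so every pair in $G(\mathcal{A},\mathcal{B})$, satisfies (2). Therefore

$$s=\Big(\sum_i\alpha_i-\sum_j\beta_j\Big)s\ \le\ u^Ty\ \le\ \|u\|. \tag{8}$$

Thus a positive aperture coefficient forces $u\neq0$.

Suppose now that $u\ne0$. The points $\hat a_i$ and $2u-\hat b_j$ belong to $C$, the latter because its weights have the required signs and add up to $2-1=1$. At these points, the projection inequality (3) says that

$$\hat b_j^Tu\ \le\ \|u\|^2\ \le\ \hat a_i^Tu. \tag{9}$$

Divided by $\|u\|$, this is (2) for the pair $(y_*,s_*)$. Since $0<s_*\le\|\hat a_1\|=1$, that pair lies in $G(\mathcal{A},\mathcal{B})$. By (8), it solves both (5) and (6). Any solution to either problem gives equality throughout (8), and $u^Ty=\|u\|$ with $\|y\|\le1$ forces $y=y_*$. □

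**Example 3.3.** In $\mathbb{R}^3$, take $a_1=(4,0,3)$, $a_2=(-4,0,3)$, $b_1=(0,3,4)$, and $b_2=(0,0,-1)$. The narrowest cone around $\mathcal{A}$ alone has axis $(0,0,1)$ and aperture coefficient $3/5$, and it fails to exclude $b_1$. The point

$$u=\tfrac{13}{20}(\hat a_1+\hat a_2)-\tfrac{3}{10}\hat b_1=\tfrac{9}{50}(0,-1,3)$$

belongs to $C$ and satisfies (9), with equality for $a_1$, $a_2$, and $b_1$. It follows from (7) that $u^Tx\ge\|u\|^2$ on $C$, so $u$ is the least norm element. Hence $y_*=(0,-1,3)/\sqrt{10}$ and $s_*=9\sqrt{10}/50$.

### 3.1 Comparison with the duality proofs

The proof in [1] has two stages. The first identifies the solution sets of (5) and (6) by rescaling, and gets uniqueness from a midpoint argument. The second computes a Fenchel conjugate, identifies $Q$ as a dual cone (an instance of Farkas' lemma), checks a constraint qualification, and applies the duality theorem [12, Theorem 31.4] together with its optimality conditions.

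The first stage can be shortened by the substitution $w=y/s$, familiar from support vector machines. It turns (5) into the minimization of $\|w\|$ under linear inequalities. That route still leaves the link with $C$ to be established, which is customarily done through the Kuhn-Tucker conditions, as in [8].

The proof above needs neither stage. It starts from $u$ and exhibits a pair that attains the bound (8). Existence, uniqueness, exactness of the relaxation, and the dual formula all follow from this one verification. Its only ingredients, Lemmas 2.1 and 3.1, are the facts from which Farkas' lemma itself is usually derived.

**Remark 3.4.** The proof also controls nearly optimal axes. If $u\ne0$ and $(y,s)$ is feasible for (6), then (8) gives $y_*^Ty\ge s/s_*$. Consequently,

$$\|y-y_*\|^2\le2\,(1-s/s_*).$$

## 4 Finding the most robust homogeneous separator

Let $D$ be the set of axes of homogeneous separators. For $y\in D$, let $s_{\min}(y)$ and $s_{\max}(y)$ be the least and the greatest $s$ with $(y,s)\in G(\mathcal{A},\mathcal{B})$. Following [1], a *robust axis* is a solution $\bar y$ to

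$$\text{maximize } s_{\max}(y)-s_{\min}(y)\quad\text{subject to } y\in D. \tag{10}$$

The corresponding *most robust homogeneous separator* is $\Gamma_0(\bar y,\bar s)$, where $\arccos\bar s$ is the average of $\arccos s_{\min}(\bar y)$ and $\arccos s_{\max}(\bar y)$.

Here too, Lemma 2.1 is enough, and it replaces the minimax theorem used in [1]. The argument is the familiar nearest point description of a maximum margin hyperplane; see Bennett and Bredensteiner [3].

**Theorem 4.1** ([1, Theorems 5.2 and 5.3]). *Assume that all data points are nonzero and that $G(\mathcal{A},\mathcal{B})\ne\emptyset$.*

*(a) Problem (10) and the maximization of $\omega$ over $\mathbb{S}_n$ have the same optimal value and the same solutions.*

*(b) Assume in addition that a strict homogeneous separator exists, and let $\bar x$ be the least norm element of $W$. Then $\bar y=\bar x/\|\bar x\|$ is the only maximizer of $\omega$ over the closed unit ball and the only robust axis. The optimal value of (10) is $\|\bar x\|$, and the most robust homogeneous separator is unique.*

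*Proof.* (a) By (4), the nonempty set $D$ consists of the unit vectors at which $\omega\ge0$, and $s_{\max}-s_{\min}=\omega$ on $D$. The remaining unit vectors have $\omega<0$, so they cannot be maximizers.

(b) Theorem 2.2(a) gives $\bar x\ne0$. For $\|y\|\le1$,

$$\omega(y)\le\bar x^Ty\le\|\bar x\|,$$

and the last inequality is strict unless $y=\bar y$. On the other hand, (3) gives $\omega(\bar y)\ge\|\bar x\|$. Hence $\bar y$ is the only maximizer over the ball, with value $\|\bar x\|$. Since $\bar y$ is a unit vector, part (a) gives the assertions about (10). Finally, $\bar y$ determines $\bar s$. □
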